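# A Short Proof of the Polynomial-time MAT Learnability of C-Deterministic Context-free Grammars

Claude

*Autonomous unpublished manuscript*

Shirakawa and Yokomori showed that context-deterministic (c-deterministic) grammars can be learned in polynomial time from membership queries and extended equivalence queries. This paper derives their theorem from two short lemmas and a count of rules. The learner uses no parser, no diagnosing procedure and no observation table. The proof covers all c-deterministic grammars with righthand sides of bounded length, and Chomsky normal form in particular.

## 1. Introduction

In grammatical inference, a learner must produce a grammar for a language that it knows only through examples and answers to questions. Angluin's *minimally adequate teacher* (MAT) answers two kinds of questions: whether a string is in the language, and whether a conjecture is right. In Ref. 3) she proved that such a teacher suffices to learn regular languages in polynomial time.

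In Ref. 10), Shirakawa and Yokomori obtained a result of the same kind for *c-deterministic* grammars, in which the terminal strings on either side of a nonterminal determine its language. For example, the grammar $S_0\to aS_0b\mid ab$ is c-deterministic. A nonempty string fills the gap in $a^i\,\square\,b^i$ to give a sentence exactly when $S_0$ derives it.

Their learner, like those of Refs. 2), 6), removes wrong rules in response to negative counterexamples. It parses the counterexample and searches the derivation tree by Shapiro's contradiction backtracing (Ref. 9)). The analysis needs a definition of incorrect rules through replacements, an inductive soundness lemma, a correctness proof for the recursive search, and cost bounds for parsing and searching.

The closest later work is the "dual" form of distributional learning (Refs. 4), 7), 11), surveyed in Ref. 5)). There a rule is read as an inclusion between languages defined by contexts, and it is tested against a growing table of substrings. This removes the search. One must instead show how the conjecture changes as the table grows, and that the conjecture is sound once the table is large enough.

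The proof given here needs neither apparatus. We attach a language to every *sentential form* of the conjecture. A negative counterexample lies outside the language of the first form of its derivation and inside that of the last. It therefore enters at some step, and the rule applied at that step is wrong. This observation is the whole treatment of negative counterexamples. No soundness lemma is proved, since the learner stops only when the teacher accepts.

The ingredients are known, and we claim only the shorter proof obtained by combining them:

- Contexts as nonterminals, and the counting argument of Lemma 2, come from Ref. 10).
- Testing inclusions on substrings comes from distributional learning.
- Locating the step at which an answer changes is the device that Rivest and Schapire used for finite automata (Ref. 8)).

No result of these papers is assumed in the proof of the main theorem.

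Sections 2 and 3 fix the definitions. Section 4.1 describes the learner, and Section 4.2 contains the entire proof. Section 5 examines the role of the bound on the length of rules.

## 2. Preliminaries

### 2.1 Definitions and Notation

Fix a finite alphabet $\Sigma$. The empty string is $\lambda$, and $\Sigma^+=\Sigma^*-\{\lambda\}$. A *grammar* is a context-free grammar in which no righthand side is empty, as in Ref. 10). A derivation step $\Rightarrow$ may rewrite any occurrence of a nonterminal. For a symbol $X$, we write $L(X)$ for the set of terminal strings derivable from $X$, so that $L(a)=\{a\}$ for $a\in\Sigma$. The *size* of a grammar is its number of nonterminals plus its number of rules.

A grammar is *$k$-short* if every righthand side has at most $k$ symbols, terminal or nonterminal. Grammars in Chomsky normal form (CNF) are 2-short, and the $k$-restricted grammars of Ref. 10) are $k$-short.

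### 2.2 MAT Learning

Let $L\subseteq\Sigma^+$ be the target language. A *membership query* asks whether a given string is in $L$. An *equivalence query* submits a grammar $G$. The teacher says *yes* if $L(G)=L$. Otherwise it returns a counterexample, which is *positive* if it is in $L-L(G)$ and *negative* if it is in $L(G)-L$. As in Ref. 10), the queries are *extended*: $G$ need not be c-deterministic.

Our time bounds hold at every moment of a run. The parameter $l$ is the greatest length of a counterexample received up to that moment, with $l=1$ at the start.

## 3. c-Deterministic Grammars and Languages

A *context* is a pair $c=(x,z)$ of strings in $\Sigma^*$. It is a *context of $w$* if $w=xyz$ for some $y\in\Sigma^+$. We treat contexts as symbols, and assign a language to every string of contexts and terminals by

$$[(x,z)]=\{y\in\Sigma^+\mid xyz\in L\},\qquad [a]=\{a\},\qquad [X_1\cdots X_j]=[X_1]\cdots[X_j].$$

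The empty product is $\{\lambda\}$. For a context $c$, one membership query decides whether a given string is in $[c]$. Writing $S=(\lambda,\lambda)$, we have

$$[S]=L,\qquad [w]=\{w\}\quad(w\in\Sigma^*).$$

A grammar $G_0=(N_0,\Sigma,P_0,S_0)$ for $L$ is *c-deterministic* if, for all $A\in N_0$ and $x,z\in\Sigma^*$,

$$S_0\Rightarrow^* xAz\quad\text{implies}\quad L(A)=[(x,z)].$$

This is the definition of Ref. 10) in our notation. A language is c-deterministic if it has such a grammar.

## 4. Main Results

### 4.1 Learning c-Deterministic Grammars

**(1) Candidate rules**

Fix $k\ge1$. For a finite set $C$ of contexts, let $R(C)$ be the set of all rules $c\to\alpha$ in which $c\in C$ and $\alpha$ is a nonempty string of at most $k$ symbols from $C\cup\Sigma$.

**(2) Refuting a rule**

A string $w$ *refutes* the rule $c\to\alpha$ if some substring of $w$ belongs to $[\alpha]-[c]$.

**(3) Learning algorithm $LE_k$**

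The learner keeps a set $C$ of contexts and a set $D$ of discarded rules. Both sets only grow.

> $C:=\{S\}$; $D:=\emptyset$;
>
> **while** the equivalence query on $G=(C,\Sigma,R(C)-D,S)$ returns a counterexample $w$ **do**
>
> &emsp;**if** $w$ is positive **then** add all contexts of $w$ to $C$
>
> &emsp;**else** add to $D$ all rules of $R(C)$ that $w$ refutes;
>
> **output** $G$.

As an example, let $L=\{a^ib^i\mid i\ge1\}$ and $k=3$. The first conjecture derives the negative counterexample $w=aababb$ by

$$S\Rightarrow aSb\Rightarrow aSSb\Rightarrow aabSb\Rightarrow aababb.$$

The languages of these five forms are $L$, $aLb$, $aLLb$, $aabLb$ and $\{w\}$. The first of them to contain $w$ is $aLLb$, which is reached by the rule $S\to SS$. This rule is indeed refuted, by the substring $abab\in LL-L$. The learner discards it without ever finding the derivation.

### 4.2 The Correctness and Time Analysis of $LE_k$

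Let $G_0=(N_0,\Sigma,P_0,S_0)$ be any $k$-short c-deterministic grammar for $L$, and let $n=|N_0|$.

**Lemma 1** *Every negative counterexample adds a new rule to $D$.*

*Proof.* Let $w$ be a negative counterexample to $G$, and take a derivation $S\Rightarrow^* w$ in $G$. Since $w\notin[S]$ and $w\in[w]$, some step $\beta c\gamma\Rightarrow\beta\alpha\gamma$ of the derivation satisfies

$$w\notin[\beta][c][\gamma]\qquad\text{and}\qquad w\in[\beta][\alpha][\gamma].$$

Write $w=uyv$ with $u\in[\beta]$, $y\in[\alpha]$ and $v\in[\gamma]$. Then $y\notin[c]$, so $w$ refutes $c\to\alpha$. This is a rule of $G$, so it was not yet in $D$. □

**Lemma 2** *There are at most $n-1$ positive counterexamples.*

*Proof.* Call $c\in C$ a *name* of $A\in N_0$ if $[c]=L(A)$. The symbol $S_0$ has the name $S$ from the start, and names are never lost. It suffices to show that each positive counterexample $w$ gives a name to a nonterminal that had none.

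Fix a derivation of $w$ in $G_0$. Suppose that every nonterminal $A$ in it already has a name $h(A)$. Take $h(S_0)=S$, and put $h(a)=a$ for $a\in\Sigma$. Each rule $A\to X_1\cdots X_j$ of the derivation satisfies

$$[h(X_1)\cdots h(X_j)]=L(X_1)\cdots L(X_j)\subseteq L(A)=[h(A)].$$

Hence no string refutes $h(A)\to h(X_1)\cdots h(X_j)$, and this rule is in $R(C)-D$. Applying $h$ to the derivation gives $w\in L(G)$, a contradiction.

So some nonterminal $A$ of the derivation has no name. Since it occurs in a derivation of $w$, we have $S_0\Rightarrow^*xAz$ for a context $(x,z)$ of $w$. The learner adds $(x,z)$ to $C$, and by c-determinism it is a name of $A$. □

**Theorem 3** *Let $L$ have a $k$-short c-deterministic grammar with $n$ nonterminals, and put $m=nl^2+|\Sigma|$. Then $LE_k$ halts with a grammar for $L$ after at most $n+km^{k+1}$ equivalence queries and $m^{O(k)}$ steps. For fixed $k$, its time is thus polynomial in $l$ and the size of a smallest such grammar.*

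*Proof.* A counterexample has at most $l^2$ contexts. By Lemma 2, we therefore always have $|C|\le 1+(n-1)l^2\le nl^2$, and so $|R(C)|\le km^{k+1}$.

Since $D\subseteq R(C)$, Lemma 1 bounds the number of negative counterexamples by $|R(C)|$. The finite set $C$ changes at most $n-1$ times, so the loop ends, after at most $(n-1)+km^{k+1}+1$ equivalence queries. It ends only on the answer *yes*, so the output generates $L$.

To decide whether $w$ refutes $c\to X_1\cdots X_j$, try every choice of $j$ consecutive nonempty pieces $y_1,\dots,y_j$ of $w$. Test whether $y_i\in[X_i]$ for all $i$ and $y_1\cdots y_j\notin[c]$. There are at most $(l+1)^{k+1}$ choices, and each takes at most $k+1$ membership queries of length at most $2l$. Each round, and hence the whole run, takes $m^{O(k)}$ steps. □

*Note.* If $G_0$ is in CNF, then so are the renamed rules in Lemma 2. We may then keep only the CNF rules in $R(C)$, and the proof is unchanged. The same holds for $k$-restricted rules. This gives Theorem 12 of Ref. 10), which concerns CNF grammars as Section 6 of that paper explains, together with the extension to fixed $k$ stated there.

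## 5. Relationships between Forms of c-Deterministic Grammars

Allowing terminals inside longer rules costs nothing in the proof, but it enlarges the class.

**Lemma 4** *Every regular language $L\subseteq\Sigma^+$ has a 2-short c-deterministic grammar. The language $\{ab,ba,bb\}$ has no c-deterministic grammar in CNF.*

*Proof.* Take a deterministic automaton for $L$. Use its states as nonterminals and its initial state as $S_0$. For a transition from $p$ to $q$ on $a$, include the rule $p\to aq$, and also $p\to a$ if $q$ is final. If $S_0\Rightarrow^*xAz$, then $z=\lambda$ and $A$ is the state reached on $x$. Hence $L(A)=[(x,z)]$.

A CNF grammar for $\{ab,ba,bb\}$ derives $bb$ by rules $S_0\to AB$, $A\to b$ and $B\to b$. If it were c-deterministic, then $L(A)=[(\lambda,b)]=\{a,b\}$ and $L(B)=[(b,\lambda)]=\{a,b\}$. It would then derive $aa$. □

Next, the learner need not be told $k$.

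**Corollary 5** *A single algorithm identifies every c-deterministic language. Whenever the target has a $k$-short c-deterministic grammar with $n$ nonterminals, the algorithm takes $(nl^2+|\Sigma|)^{O(k)}$ steps.*

*Proof.* In round $t=1,2,\dots$, run one further step of each of $LE_1,\dots,LE_t$. Stop as soon as one of them receives *yes*, and output its conjecture. If $T$ is the time bound of Theorem 3 for $LE_k$, there are at most $k+T$ rounds. At most $(k+T)^2$ steps are therefore simulated. □

Finally, the exponent depends on $k$, here as in Ref. 10). Removing this dependence would give a polynomial-time algorithm for learning formulas in disjunctive normal form (DNF) from queries. That is a long-standing problem which, to our knowledge, is still open (see Ref. 1)).

**Lemma 6** *Suppose that all c-deterministic grammars over $\{0,1\}$, with rules of any length, can be learned in time bounded by one polynomial in their size and $l$. Then DNF formulas can be learned in polynomial time from membership and equivalence queries, with grammars as hypotheses.*

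*Proof.* Consider a formula with $v$ variables and $t$ satisfiable terms. Take the rules $B\to0\mid1$ and, for each term, a rule $S_0\to X_1\cdots X_v$. Here $X_i$ is $1$, $0$ or $B$ according as the $i$th variable is positive, negated or absent in the term. This grammar has size at most $t+4$ and generates the satisfying assignments.

The grammar is c-deterministic. The symbol $S_0$ occurs only in the context $(\lambda,\lambda)$. If $S_0\Rightarrow^*xBz$, then $xz$ has length $v-1$, so $L(B)\subseteq[(x,z)]\subseteq\{0,1\}=L(B)$.

Now run the supposed learner. Answer *no* to membership queries of length other than $v$, and pass the rest to the teacher for the formula. Submit each conjecture as the Boolean function that it defines on $\{0,1\}^v$, and stop when one is accepted. All counterexamples have length $v$, so the time is polynomial in $t$ and $v$. □

## 6. Conclusion

The theorem of Shirakawa and Yokomori follows from two facts: a negative counterexample discards a rule, and a positive counterexample names a nonterminal. The first holds for every target language. The assumption of c-determinism is used once, in the last sentence of the proof of Lemma 2.

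For CNF grammars over a fixed alphabet, the learner makes $O(n^3l^6)$ equivalence queries, the same order as in Ref. 10). The price of dropping the parser is a larger, though still polynomial, number of membership queries for each negative counterexample.
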